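# Deterministic complexity of regular nonsmooth equations: a sharp threshold for the optimality of the Levenberg-Marquardt bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of $F$ and a generalized Jacobian a deterministic method needs, in the worst case over all dimensions, to reduce the residual of $F(x)=0$ by a factor $\epsilon$. The generalized Jacobians are assumed to have full row rank and singular values in $[1,K]$, and the least squares merit function is assumed to have a $\kappa$-Lipschitz gradient. When $K^2\le\kappa$, the analysis of the Levenberg-Marquardt method by Ueda and Yamashita gives the bound $O(\kappa\log\epsilon^{-1})$. For $K$ and $\kappa$ above an absolute constant and $\epsilon\le1/8$, we prove the lower bound $\Omega(\kappa^{1-C/K^2}\log\epsilon^{-1})$. It holds for square systems, although each evaluation returns an invertible Jacobian. We also give a method that uses the problem constants and needs $O(\kappa e^{-c\sqrt{\log\kappa}/K}\log\epsilon^{-1})$ evaluations. Here $c$ and $C$ are absolute positive constants. Thus the order $\kappa\log\epsilon^{-1}$ can be improved if and only if $K=o(\sqrt{\log\kappa})$.

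**Keywords** Levenberg-Marquardt methods, Lower complexity bound, Nonsmooth equations, Polyak-Łojasiewicz inequality

**Mathematics Subject Classification (2020)** 90C60, 90C56, 65H10

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz continuous. This paper concerns the cost of solving
$$F(x)=0 \tag{1}$$
when the merit function
$$f(x):=\tfrac12\|F(x)\|^2$$
has a Lipschitz gradient. Such systems arise, for example, from complementarity problems through the Fischer-Burmeister function [1].

Ueda and Yamashita [2] proved two global complexity bounds for a Levenberg-Marquardt method (LMM) applied to (1). It finds an $\epsilon$-stationary point of $f$ in $O(\epsilon^{-2})$ iterations. If the generalized Jacobians $J$ satisfy $\lambda_{\min}(JJ^\top)\ge\sigma>0$, it reduces the residual by a factor $\epsilon$ in $O(\log\epsilon^{-1})$ iterations. To display the constant in the second bound, let $U$ bound $\|J\|$, let $L$ be a Lipschitz constant of $\nabla f$, and put
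$$K:=U/\sqrt\sigma,\qquad \kappa:=L/\sigma .$$
The bound is then $O((K^2+\kappa)\log\epsilon^{-1})$. The number $K$ measures the conditioning of the Jacobians, whereas $\kappa$ also reflects the nonlinearity of $F$. We ask whether the factor $\kappa$ is necessary, particularly when the Jacobians are well conditioned.

The known lower bounds do not settle this. The order $\epsilon^{-2}$ is sharp for steepest descent [3] and for general first-order methods [4]. The closest result is due to Yue, Fang and Lin [5]. They showed that $\Omega(\kappa\log\epsilon^{-1})$ gradient evaluations are needed under the Polyak-Łojasiewicz (PL) inequality $\|\nabla f\|^2\ge2\sigma f$. Their methods receive no Jacobian. Moreover, $\|\nabla f\|^2/f$ has order $L$ near the minimizer of their example, so any system with that merit function has $K=\Omega(\sqrt\kappa)$. Yudin and Gasnikov [6] obtained sharp bounds for systems with a Lipschitz Jacobian and methods that move in the span of the observed Jacobian rows. Their regular example has one equation. For a regular square system, the rows of the first Jacobian already span $\mathbb R^n$, so a different argument is required. Upper bounds on $\|\nabla f\|^2/f$ were considered in [7], and acceleration under the PL inequality with an additional angle condition was studied in [8].

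Let $\mathcal N(K,\kappa,\epsilon)$ be the worst-case number of evaluations of $F$ and a generalized Jacobian for the best deterministic method, with no restriction on the dimension. We prove that, for $K,\kappa\ge C$ and $0<\epsilon\le1/8$,
$$c\exp\Big(-C\,\frac{\log\kappa}{K^2}\Big)\ \le\ \frac{\mathcal N(K,\kappa,\epsilon)}{\kappa\log\epsilon^{-1}}\ \le\ C\exp\Big(-c\sqrt{\frac{\log\kappa}{K^2}}\Big), \tag{2}$$
where $c,C>0$ are absolute constants. In this range, (2) has three consequences.

- The LMM is optimal among deterministic methods, up to a constant factor, when $\log\kappa\le K^2\le\kappa$.
- The order $\kappa\log\epsilon^{-1}$ can be improved exactly when $K^2=o(\log\kappa)$.
- No deterministic method has a bound $\psi(K)\kappa^{a}\log\epsilon^{-1}$ with a fixed $a<1$, whatever the function $\psi$.

We also show that the order $\epsilon^{-2}$ is optimal for deterministic methods even on square systems with $K=O(\sqrt{\log\epsilon^{-1}})$.

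Several tools in the proofs come from earlier work. Functions that reveal one coordinate at a time, combined with adaptively chosen rotations, are classical [4, 9]. Smoothing a hard function by infimal convolution appears in [10], and prescribing derivatives near the queried points appears in [11]. Smooth PL functions were represented as sums of squares in [12]. We need a representation with controlled singular values, and obtain it from the graph construction of Klee [13]. The upper bound applies the parallelogram law at many scales, in the spirit of the affine approximation of Lipschitz mappings [14].

Section 2 defines the complexity. Section 3 constructs a hard merit function, and Section 4 converts it into a square system and proves the lower bound. Section 5 proves the upper bound. Section 6 lists the questions that remain.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $F'$ for the Jacobian. We put $t_+:=\max(t,0)$ and $t_-:=\max(-t,0)$. For vectors, these operations and all inequalities are componentwise. The span of the first $t$ coordinate vectors is $E_t$, and $E_0=\{0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

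## 2 Preliminaries

Let $\partial$ denote the Clarke subdifferential or generalized Jacobian [15]. Dividing $F$ by $\sqrt\sigma$, we normalize $\sigma$ to one.

**Assumption 2.1.**

(a) *$F:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz continuous, and $I\preceq JJ^\top\preceq K^2I$ for all $x$ and all $J\in\partial F(x)$.*

(b) *$f$ is differentiable, and $\nabla f$ is $\kappa$-Lipschitz.*

Under this assumption, $F$ is $K$-Lipschitz and $\nabla f(x)=J^\top F(x)$ for every $J\in\partial F(x)$. Hence $\|F\|\le\|\nabla f\|\le K\|F\|$.

**Definition 2.1.** *An evaluation at $x$ returns $F(x)$ and some $J\in\partial F(x)$. A deterministic method first evaluates a given point $x^0$. It chooses each later point as a function of the previous answers, the dimensions and the constants $K,\kappa,\epsilon$. We denote by $\mathcal N(K,\kappa,\epsilon)$ the least $N$ for which some method, on every system satisfying Assumption 2.1, has a point with $\|F(x)\|\le\epsilon\|F(x^0)\|$ among its first $N$ evaluations.*

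**Remark 2.1.** Start the LMM of [2] with damping parameter $\kappa$, and fix its other parameters. By the proof of [2, Theorem 4.3], each outer iteration decreases $f$ by a fraction of order at least $(K^2+\kappa)^{-1}$. The count of inner iterations in [2, Theorem 4.2] then gives $O((K^2+\kappa)\log\epsilon^{-1})$ evaluations. Compactness of the level set is used there only to bound $F$ and $\partial F$, so this estimate holds under Assumption 2.1.

A function $\phi$ is called $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex. Equivalently, for each $x$ there is a vector $\xi$ with
$$\phi(y)\ge\phi(x)+\xi^\top(y-x)-\tfrac\rho2\|y-x\|^2\quad\text{for all }y .$$
This property can be checked locally and is preserved by finite maxima. We use two further standard facts.

First, let $\Phi,\phi_1,\dots,\phi_k$ be locally Lipschitz, and suppose that all elements of $\partial\Phi$ at the point considered are nonnegative. Then every subgradient of $\Phi(\phi_1,\dots,\phi_k)$ has the form $\sum_ia_i\xi^i$ with $a\in\partial\Phi$ and $\xi^i\in\partial\phi_i$. This is [15, Theorem 2.3.9], where the convex hull can be omitted because $a\ge0$.

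Second, let $\phi$ be $\rho$-weakly convex and $\Lambda\ge2\rho>0$. The minimum in the Moreau envelope
$$h(x)=\min_y\big\{\phi(y)+\tfrac\Lambda2\|y-x\|^2\big\} \tag{3}$$
is attained at a unique $y$. Moreover, $\nabla h(x)=\Lambda(x-y)\in\partial\phi(y)$, and $\nabla h$ is $3\Lambda$-Lipschitz. This follows from the convex case [16] by completing the square.

## 3 A hard merit function

In this section we construct a function that reveals its coordinates slowly, although $\|\nabla h\|^2/h$ varies little. We fix $R\ge12$ and put $\theta:=1/1600$. The building blocks are the following functions.

**Definition 3.1.** *A function $v:\mathbb R^T\to\mathbb R$ is a gate of length $T$ and height $D\ge4R^2$ if it is $2R$-Lipschitz and $(2-4R^2/D)$-weakly convex, and the following hold for all $x$ and all $\xi\in\partial v(x)$.*

(a) *$v(x)\le D$ and $\xi\le0$.*

(b) *If $v(x)\ge0$, then $\xi^\top x\ge-5D$.*

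(c) *If $v(x)\ge0$ and $x\ge-1$, then $\|\xi\|\ge4\theta$. If also $v(x)\le D/4$, then $\|\xi\|\ge8\theta$.*

(d) *If $1\le t\le T$, $x\in E_t$ and $x_t\le1$, then $v(x)>D/4$, $\xi\in E_t$ and $\xi_t\ge-6$.*

We want gates whose length is close to their height. For $b>0$, let $H_b$ be the Huber function, equal to $r^2/2$ for $0\le r\le b$ and to $br-b^2/2$ for $r\ge b$. For $u\in\mathbb R^q$ and $1\le a\le q$, define
$$p^a(u):=\big(0,\dots,0,(u_a+2)_+,(u_{a+1})_+,\dots,(u_q)_+\big),$$
$$\phi(u):=\max_{1\le a\le q}\big\{10(2q-a)+2-H_R(\|p^a(u)\|)\big\}.$$
Many terms of this maximum may be active at once. The next lemma shows that their gradients fall into $O(\log q)$ groups of well-aligned vectors. This is the source of the threshold $\sqrt{\log\kappa}$.

**Lemma 3.1.** *Suppose that $20q\le2^{R^2/4}$. Then $\phi$ is $R$-Lipschitz and $1$-weakly convex, and the following hold for $\xi\in\partial\phi(u)$.*

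(a) *$\phi(u)\le20q-8$ and $\xi\le0$.*

(b) *If $\phi(u)\ge0$, then $\xi^\top u\ge-40q$.*

(c) *If $\phi(u)\ge0$ and $u\ge-1$, then $\|\xi\|\ge1/2$.*

(d) *If $u\in E_t$ and $u_t\le1$, then $\phi(u)\ge10(2q-t)-5/2$, $\xi\in E_t$ and $\xi_t\ge-3$. If also $u_t=0$ and $\phi(u)\ne10(2q-t)$, then $\xi\in E_{t-1}$.*

*Proof.* Put $r_a:=\|p^a(u)\|$, which is the distance from $u$ to a closed convex set. Thus $H_R(r_a)$ has the $1$-Lipschitz gradient
$$w^a:=\min(1,R/r_a)\,p^a\ge0,$$
of norm $\min(r_a,R)$. The vector $-\xi$ is a convex combination of the $w^a$ with $a$ active. This proves the first assertions and (a).

If $\phi(u)\ge0$, every active index satisfies $H_R(r_a)\le20q$. Now (b) follows from $(w^a)^\top u\le\min(r_a^2,Rr_a)\le2H_R(r_a)$.

To prove (c), note that the values $H_R(r_a)$ at distinct active indices differ by at least $10$. Hence at most one active index has $r_a\le4$, and it satisfies $\|w^a\|\ge u_a+2\ge1$. Divide the other active indices into the groups
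$$I_j:=\{a\mid 2^j<r_a\le2^{j+1}\},\qquad j\ge2 .$$
For these indices $r_a\le H_R(r_a)\le2^{R^2/4}$, so at most $R^2/4$ groups are nonempty. If $a\le a'$ belong to $I_j$, then
$$(p^a)^\top p^{a'}\ge\sum_{i\ge a'}(u_i)_+^2\ge(r_{a'}-2)^2\ge r_ar_{a'}/8 .$$
Therefore $(w^a)^\top w^{a'}\ge\min(4^j,R^2)/8$.

Let $\lambda_j$ be the total weight of $I_j$ in the convex combination, and let $\lambda_0$ be the remaining weight. All inner products of the $w^a$ are nonnegative. Summing over the nonempty groups and using the Cauchy-Schwarz inequality, we obtain
$$\|\xi\|^2\ge\lambda_0^2+\sum_j\lambda_j^2\,\frac{\min(4^j,R^2)}8\ge\Big(1+8\sum_j(4^{-j}+R^{-2})\Big)^{-1}\ge\frac1{1+2/3+2}>\frac14 .$$

In (d), we have $r_t\le3$, so the $t$-th term is at least $10(2q-t)-5/2$. A term with $a>t$ equals $10(2q-a)$ and is inactive. For $a\le t$, we have $w^a\in E_t$ and $w^a_t\le3$. If $u_t=0$, the $t$-th term equals $10(2q-t)$, and $w^a\in E_{t-1}$ for $a<t$. This proves (d). □

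Thus $\phi$ is a gate of length $q$ and height $20q$ when $4R^2\le20q\le2^{R^2/4}$. To obtain higher gates, we insert copies of one gate into another function. The insertion must lose no constant factor in the bounds on the subgradients, because it will be repeated.

Let $v$ be a gate of height $D$, and let $y:\mathbb R^q\to\mathbb R$ be $R$-Lipschitz and $\frac12$-weakly convex. Put $M:=8D$, $\tau_j:=2(2q-j)$ for $1\le j\le q$, and
$$\delta(\tau):=\min\{1,|\tau-\tau_1|,\dots,|\tau-\tau_q|\},\qquad\alpha(\tau):=\int_0^\tau\delta(s)\,ds,\qquad\beta(s):=(1-s^2)_+^2 .$$
The function $\alpha$ is strictly increasing, and $\alpha(\tau)\le\tau$ with equality for $\tau\le2q-1$. With $\tau=y(u)/M$, define
$$V:=M\alpha(\tau)+\sum_{j=1}^q\beta(\tau-\tau_j)\max\Big\{v(x^j),\ \frac D8(1+\tau-\tau_j)\Big\}. \tag{4}$$
The variables of $V$ are ordered as $x^1,u_1,x^2,u_2,\dots,x^q,u_q$.

**Lemma 3.2.** *Let $\xi$ be a subgradient of $V$, and let $\tau_j$ be nearest to $\tau$.*

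(a) *$M\alpha(\tau)\le V\le M\alpha(\tau)+D$, and $V=M\alpha(\tau)$ if $\delta(\tau)=1$.*

(b) *The components of $\xi$ are $A\xi^u$ in $u$, $B\xi^j$ in $x^j$, and zero elsewhere, where $\xi^u\in\partial y(u)$, $\xi^j\in\partial v(x^j)$, $0\le A\le2$ and $0\le B\le1$. If $\delta(\tau)=1$, then $(A,B)=(1,0)$. If $v(x^j)<0$, then $B=0$. If $\tau=\tau_j$ and $v(x^j)>D/4$, then $A=0$.*

(c) *If $\|\xi^u\|\ge1/2$ and $x^j\ge-1$, then $\|\xi\|\ge4\theta$.*

(d) *$V$ is $2R$-Lipschitz and $(2-2R^2/D)$-weakly convex.*

*Proof.* Only the $j$-th factor $\beta$ in (4) can be nonzero, and in that case the corresponding maximum $\tilde v$ lies in $[0,D]$. This gives (a).

Write $V=\Phi(y(u),v(x^1),\dots,v(x^q))$, $s:=\tau-\tau_j$ and $\delta:=\delta(\tau)$. If $\delta=1$, all factors $\beta$ vanish together with their derivatives, so $(A,B)=(1,0)$. Otherwise, a subgradient of $\Phi$ has at most two nonzero entries,
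$$A=\delta+\frac{\beta'(s)\tilde v}M+\frac{\lambda\beta(s)}{64},\qquad B=(1-\lambda)\beta(s),\qquad0\le\lambda\le1 .$$
Here $\lambda=0$ if $v(x^j)>D/4$, and $\lambda=1$ if $v(x^j)<0$. Since $|\beta'(s)|\le4\delta$, we have
$$\frac\delta2+\frac{\lambda\beta(s)}{64}\le A\le2\max(\delta,\lambda),\qquad B^2\le B\le1-\max(\delta,\lambda)^2. \tag{5}$$
The chain rule gives (b). In all cases $A^2+4B^2\le4$, so $V$ is $2R$-Lipschitz.

Assertion (c) is clear if $A\ge8\theta$. Otherwise, (5) gives $\delta<1/100$ and $\lambda\beta(s)<1/3$. Then $B\ge1/2$, and hence $v(x^j)\ge0$. If $v(x^j)\le D/4$, we get $\|\xi\|\ge8\theta B\ge4\theta$. If $v(x^j)>D/4$, then $\lambda=0$ and
$$\|\xi\|^2\ge\delta^2/16+(4\theta)^2(1-\delta^2)^4\ge\delta^2/16+(4\theta)^2(1-4\delta^2)\ge(4\theta)^2 .$$

It remains to prove weak convexity. The function $V$ is unchanged if $v$ is replaced by $v_+$, which has values in $[0,D]$ and the same Lipschitz and weak convexity constants. Selecting one term in each maximum writes $\Phi$ as a maximum of continuously differentiable pieces. We have $|\beta'|\le2$ and $|\beta''|\le8$ almost everywhere. Hence, on $\mathbb R\times[0,D]^q$, the Hessian of a piece has nonzero entries only in positions $(y,y)$, $(y,v_j)$ and $(v_j,y)$, each at most $2/M$ in absolute value. The gradient of the piece is therefore $1/(2D)$-Lipschitz there.

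Expand an active piece at the point considered, and use $A,B\ge0$ and the weak convexity of $y$ and $v_+$. The inner mapping is $2R$-Lipschitz, because its components depend on disjoint variables. We obtain the weak convexity constant
$$\max\{A/2,\ B(2-4R^2/D)\}+\frac{4R^2}{2D}\le2-\frac{2R^2}D. \qquad\square$$

We now iterate this construction.

**Lemma 3.3.** *Suppose that $\Delta\ge2^{R^2/4}$. Then there is a gate whose length and height satisfy $\Delta^{1-48/R^2}\le T<D\le\Delta$.*

*Proof.* Let $v$ be a gate of length $T$ and height $D$, and let $20q\le2^{R^2/4}$. Use
$$y(u):=\tfrac M5\,\phi(5u/M)$$
in (4), so that $\tau=\phi(5u/M)/5$ and $\partial y(u)=\partial\phi(5u/M)$. We claim that $V$ is a gate of length $q(T+1)$ and height $D':=32qD=4qM$. Lemma 3.2 (d) gives the required Lipschitz and weak convexity constants. We check (a)–(d) of Definition 3.1 using Lemmas 3.1 and 3.2.

(a) Since $\tau\le4q-8/5$, we have $V\le D'$. Also $\xi\le0$, because $A,B\ge0$.

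(b) If $V\ge0$, then $\tau\ge0$, and hence $(\xi^u)^\top u\ge-8qM=-2D'$. Moreover, $B>0$ requires $v(x^j)\ge0$. The inner product to be estimated is therefore at least $-4D'-5D\ge-5D'$.

(c) Here $\|\xi^u\|\ge1/2$, so $\|\xi\|\ge4\theta$. If $V\le D'/4=qM$, then $\tau\le q\le2q-1$. Thus $A=1$ and $\|\xi\|\ge1/2$.

(d) Suppose that the $t$-th variable is $u_i$ or belongs to $x^i$. Lemma 3.1 (d) gives $\xi^u\in E_i$ and $\tau\ge\tau_i-1/2$. Hence $j\le i$ and $V>(2q-1)M\ge D'/4$. If the variable is $u_i$, then $\xi\in E_t$ and $\xi_t=A\xi^u_i\ge-6$. If it belongs to $x^i$, then $u_i=0$ and $v(x^i)>D/4$. In that case $A\xi^u\in E_{i-1}$, by Lemma 3.1 (d) when $\tau\ne\tau_i$, and because $A=0$ when $\tau=\tau_i$. Property (d) of $v$ now completes the proof of the claim.

Set
$$k:=\lceil4R^{-2}\log_2\Delta\rceil\le8R^{-2}\log_2\Delta,\qquad q:=\lfloor\Delta^{1/k}/32\rfloor .$$
Then $2^{R^2/8}\le\Delta^{1/k}\le2^{R^2/4}$. Since $R\ge12$, we have $q\ge\Delta^{1/k}/64\ge R^2$. Start from the gate $\phi$ and apply the claim $k-1$ times. The resulting gate satisfies $T<D\le(32q)^k\le\Delta$ and
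$$T\ge q^k\ge64^{-k}\Delta\ge\Delta^{1-48/R^2}. \qquad\square$$

The next step turns a gate into a function with a unique zero and no other stationary point.

**Lemma 3.4.** *Suppose that there is a gate of length $T$ and height $D$, and let $M=8D$. Then there are a $3R$-Lipschitz function $G:\mathbb R^{T+1}\to[0,\infty)$ and a point $z^*$ such that the following hold for all $z$ and all $\xi\in\partial G(z)$.*

(a) *$G(z^*)=0$, $G(z)\ge\frac\theta2\|z-z^*\|$ and $G(0)\le2M$.*

(b) *If $G(z)>0$, then $\|\xi\|\ge\theta/6$.*

(c) *$G^2/2$ is $12M$-weakly convex.*

(d) *If $z\in E_t$ and $z_t\le1$, then $G(z)\ge M$ and $\xi\in E_t$. If also $z_t=1$, then $G(z)\xi_t\ge-24M$.*

*Proof.* Let $V$ be given by (4) with $q=1$ and $y(u)=2M-u$, so that $\tau=2-u/M$ and $\tau_1=2$. For $z=(x,u)$, put
$$P(x):=\tfrac\theta2H_1(\|x_-\|),\qquad G(z):=\max\{V+P,\ \theta\|x\|,\ u-2M\},\qquad z^*:=(0,2M).$$
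The function $P$ is convex and $\frac\theta2$-Lipschitz, and $P\le G/2$. Thus $G$ is $3R$-Lipschitz and $2$-weakly convex, and
$$G\le2V\quad\text{whenever the first term is active.} \tag{6}$$
Assertion (a) follows from $\alpha(2)=3/2$ and $\alpha(\tau)\ge\tau/2$ for $\tau\ge0$.

(b) If the first term is inactive, $\xi$ is a convex combination of at most two orthogonal vectors of norm at least $\theta$, so $\|\xi\|\ge\theta/2$. Suppose that it is active. By (6), $V>0$. Thus $u<2M$ and the third term is inactive. We can write
$$\xi=\lambda\,(B\xi^1+\nabla P,\,-A)+(1-\lambda)\,(\theta x/\|x\|,\,0),$$
where $\lambda=1$ unless the second term is active. Both $\xi^1$ and $\nabla P$ are nonpositive.

If $x\ge-1$, Lemma 3.2 (c) gives $\|\xi\|\ge(5\lambda-1)\theta$. Otherwise $\|\nabla P\|=\theta/2$, and the coordinates with $x_i<0$ alone give $\|\xi\|\ge\lambda\theta/2$. This proves (b) when $\lambda\ge1/3$.

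Let $\lambda<1/3$. If $B>0$, then $v(x)\ge0$ and $\tau>1$, so $\theta\|x\|=G\ge M$. Definition 3.1 (b) therefore yields $B(\xi^1)^\top x/\|x\|\ge-\theta$. Since $\nabla P^\top x\ge0$, the inner product of $\xi$ with $(x/\|x\|,0)$ is at least $(1-2\lambda)\theta\ge\theta/3$.

(c) Near a point at which the first term is inactive or $\tau\notin[1,3]$, the function $G$ is convex, and so is $G^2/2$. At any other point, (6) gives $G\le2(2M+D)<6M$. Since $G$ is $2$-weakly convex, $G^2/2$ is $12M$-weakly convex near that point.

(d) Since $u\le1$, we have $G\ge V\ge M$, and the third term is inactive. If $t\le T$, then $\tau=2$ and $v(x)>D/4$, so $A=0$. The vectors $\xi^1$, $\nabla P$ and $x$ lie in $E_t$, and hence so does $\xi$. For $t=T+1$, this inclusion is trivial. When $z_t=1$, only the first term can contribute negatively to $\xi_t$, and its contribution is at least $-6$. If that term is active, then $\tau\le2$ and (6) give $G\le4M$. □

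Joining scaled copies of $G$ and smoothing gives the desired function.

**Theorem 3.1.** *Suppose that $R\ge12$, $\Delta\ge2^{R^2/4}$ and $S$ is a positive integer. Then there are an integer $N$ with $S\Delta^{1-48/R^2}\le N\le2S\Delta$, a point $x^*\in\mathbb R^N$, and a function $h:\mathbb R^N\to[0,\infty)$ with $h(0)>0$ and a $C\Delta$-Lipschitz gradient, such that*
$$\|x-x^*\|^2\le2h(x)\le\|\nabla h(x)\|^2\le CR^2h(x)\quad\text{for all }x, \tag{7}$$
$$\nabla h(x)\in E_t\ \text{ and }\ h(x)\ge64^{-S}h(0)\quad\text{for }x\in E_{t-1},\ 1\le t\le N. \tag{8}$$

*Proof.* Take $G$ from Lemmas 3.3 and 3.4, and let $N:=S(T+1)$. Split $z\in\mathbb R^N$ into blocks $z^0,\dots,z^{S-1}$, and put
$$r_i:=8^{-i},\qquad g_i:=r_i\,G(z^i/r_i),\qquad h_0(z):=\frac12\sum_{j=0}^{S-1}\max_{i\le j}4^{i-j}g_i^2 .$$
Let $x^*$ have the blocks $r_iz^*$. We have $\sum g_i^2\le2h_0\le\frac43\sum g_i^2$. Moreover, $h_0$ is a maximum of functions $\frac12\sum a_ig_i^2$ with $0\le a_i\le4/3$, so it is $16M$-weakly convex.

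Every $\zeta\in\partial h_0(z)$ has blocks $a_ig_i\xi^i$, where $\xi^i\in\partial G(z^i/r_i)$, $0\le a_i\le4/3$ and $\sum a_ig_i^2=2h_0$. The Cauchy-Schwarz inequality gives $\sum a_i^2g_i^2\ge2h_0$. Hence
$$2(\theta/6)^2h_0\le\|\zeta\|^2\le24R^2h_0. \tag{9}$$

Let the index $t$ belong to block $i$, and suppose that $z\in E_t$ and $z_t\le r_i$. For $l>i$,
$$2^lg_l\le2M4^{-l}<M4^{-i}\le2^ig_i .$$
Thus $l$ is active in none of the maxima, and $a_l=0$. Lemma 3.4 (d) gives
$$h_0(z)\ge\tfrac12M^2r_i^2,\qquad\zeta\in E_t,\qquad\zeta_t\ge-32Mr_i\ \text{ if }z_t=r_i. \tag{10}$$

Let $h$ be the envelope (3) of $h_0$ with $\Lambda=40M$. Given $x\in E_{t-1}$, minimize the strongly convex function in (3) over $\{y\in E_t\mid y_t\le r_i\}$. At the minimizer there is $\zeta\in\partial h_0(y)$ such that the first $t-1$ components of $\zeta+\Lambda(y-x)$ vanish. Its $t$-th component is nonpositive, and it vanishes if $y_t<r_i$. By (10), $y_t=r_i$ is impossible, and the later components vanish as well. Hence $y$ is the unconstrained minimizer. It follows that $\nabla h(x)\in E_t$ and $h(x)\ge\frac12M^2r_i^2$. Since $h(0)\le h_0(0)\le3M^2$, we obtain (8).

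For arbitrary $x$, we have $h(x)=h_0(y)+\|\nabla h(x)\|^2/(2\Lambda)$ and $\nabla h(x)\in\partial h_0(y)$. Thus (9) gives
$$2(\theta/7)^2h\le\|\nabla h\|^2\le24R^2h .$$
Also,
$$2h(x)\ge(\theta/2)^2\|y-x^*\|^2+\Lambda\|y-x\|^2\ge\theta^2\|x-x^*\|^2/8 .$$
Multiplying $h$ by $(7/\theta)^2$ gives (7). □

## 4 Lower complexity bound

We first realize $h$, up to a small additive constant, as the restriction of the merit function of a regular square system to a hyperplane. On the relevant part of this hyperplane, the gradient does not reveal the additional variable.

**Lemma 4.1.** *Suppose that $h:\mathbb R^N\to[0,\infty)$ has an $L$-Lipschitz gradient and satisfies*
$$\|x-x^*\|^2\le2h(x)\le\|\nabla h(x)\|^2\le2U^2h(x),$$
*where $1\le U^2\le L$. Then, for every $r>0$, there is a continuously differentiable $F:\mathbb R^{N+1}\to\mathbb R^{N+1}$ with the following properties.*

(a) *The singular values of $F'$ lie in $[c,CU]$ everywhere.*

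(b) *$\nabla f$ is $CL$-Lipschitz.*

(c) *$f(x,0)=h(x)+r^2/2$ for all $x$, and $\nabla f(x,0)=(\nabla h(x),0)$ if $h(x)\ge4r^2$.*

*Proof.* Multiplying $L$ by an absolute constant, we may assume that $\delta:=2U^2/L$ is below any given absolute constant. In particular, $\delta\le1/8$. Let $\eta>0$ be a small absolute constant. Until $\eta$ is fixed below, the constants $c$ and $C$ do not depend on it. A bound on a second derivative will mean a bound on the local Lipschitz constant of the first derivative.

Put $g:=\sqrt{2h+r^2}$. Then
$$\|x-x^*\|\le g,\qquad\|\nabla g\|\le U,\qquad\|\nabla^2g\|\le2L/g,\qquad\|\nabla g\|\ge1/2\ \text{ if }g\ge2r .$$
By mollification, choose a smooth $1$-Lipschitz vector field $p$ with $\|p-\nabla h/L\|\le r/(100L)$. Where $g\ge2r$, it approximates $g\nabla g/L$ with relative error at most $1/100$, and we write $\hat p:=p/\|p\|$.

Fix smooth functions $\chi,\omega_0:\mathbb R\to[0,1]$. We require that $\chi=1$ on $[-1,1]$, $\chi=0$ outside $[-4,4]$ and $|\chi'|\le1/2$, and that $\omega_0=0$ on $(-\infty,2]$ and $\omega_0=1$ on $[3,\infty)$. Put $\omega:=\omega_0(g/r)$ and $b(t):=t(1-|t|)_+^2$. Then $b'$ is Lipschitz, $|b|\le1$, $|b'|\le1$, and
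$$1-b'(t)\ge|t|\ \text{ for }|t|\le1,\qquad b'(t)\ge1/2\ \text{ for }|t|\le1/10 .$$

For $(x,z)\in\mathbb R^N\times\mathbb R$, define
$$s:=\frac{Uz}g,\qquad w:=g\,\big(s+\chi(s)-\omega\delta\,b(s/\delta)\big),\qquad X:=x-x^*-\eta\,\omega\,b(z/\|p\|)\,p .$$
The last term of $X$ is taken to be zero where $\omega=0$. It also vanishes for $|s|\ge\delta$. We have $\|X\|\le2g$, and $w\ge g/8$ for $|s|<3/4$. Set
$$F:=(\eta X,W),\qquad W:=\begin{cases}\sqrt{w^2-\eta^2\chi(8s)\|X\|^2}&\text{if }|s|<3/4,\\ w&\text{if }|s|>1/2.\end{cases}$$
The two formulas agree on their overlap. For small $\eta$, we have $w/2\le W\le w$ when $|s|<3/4$, so $F$ is continuously differentiable.

(a) Direct differentiation gives
$$\partial_zw=U\big(1+\chi'(s)-\omega b'(s/\delta)\big),\qquad\nabla_xw=a_0\nabla g,\qquad|a_0-\chi(s)+s\chi'(s)|\le C\delta. \tag{11}$$
For $|s|<3/4$,
$$dW=\frac wW\,dw-\frac{\eta^2\chi(8s)}W\,X^\top dX-\frac{4\eta^2\chi'(8s)\|X\|^2}{Wg}\,(U\,dz-s\,dg).$$
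Consequently, at every point we can write
$$dW=a\,\nabla g^\top dx+\mu\,dz+\ell^\top dX,\qquad|a|\le C,\quad|\mu|\le CU,\quad\|\ell\|\le C .$$
For small $\eta$ and $\delta$, the coefficients satisfy
$$\mu\ge U/4\ \text{ if }|s|>\delta;\qquad a\ge\tfrac12\ \text{ and }\ \mu\ge U\max\{1-\omega,\ |s|/\delta\}\ \text{ if }|s|\le\delta. \tag{12}$$
Since $p$ is $1$-Lipschitz and $\|p\|\,\|\nabla\omega\|\le C\delta$, we also have
$$dX=(I-E)\,dx-\gamma\hat p\,dz,\qquad\|E\|\le C\eta,\qquad\gamma=\eta\,\omega\,b'(z/\|p\|),$$
where $\gamma\hat p=0$ if $\omega=0$. These formulas give $\|F'\|\le CU$.

Eliminating $dx$, we obtain
$$\Sigma\,dz=dW-\ell^\top dX-a\nabla g^\top(I-E)^{-1}dX,\qquad\Sigma:=\mu+a\gamma\,\nabla g^\top(I-E)^{-1}\hat p. \tag{13}$$
We claim that $\Sigma\ge c\eta(1+\|\nabla g\|)$ for small $\eta$. The second term of $\Sigma$ is at most $C\eta\|\nabla g\|$ in absolute value. If $|s|>\delta$ or $\omega\le1/2$, the claim follows from $\mu\ge U/4$. Otherwise $\|\nabla g\|\ge1/2$, and there are two cases.

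- If $|z|\ge\|p\|/10$, then (12) gives $\mu\ge L|z|/(2g)\ge\|\nabla g\|/25$.
- If $|z|<\|p\|/10$, then $\mu\ge0$, $a\gamma\ge\eta/8$ and $\nabla g^\top(I-E)^{-1}\hat p\ge\|\nabla g\|/2$.

The claim holds in both cases. Now fix $\eta$. Equation (13) gives $|dz|\le C\|dF\|$, and the formula for $dX$ then gives $\|dx\|\le C\|dF\|$. This proves (a).

(b) We have $X=x-x^*$ wherever $\chi(8s)\ne1$. Hence
$$f=\tfrac12w^2+\tfrac12\eta^2\big(1-\chi(8s)\big)\|x-x^*\|^2. \tag{14}$$
For $|s|>4$, this equals $\frac12U^2z^2+\frac12\eta^2\|x-x^*\|^2$. For $|s|<5$, regard $w$ as a function of $(g,Uz)$. Its first derivatives are bounded by $C$, and its second derivatives by $C/(\delta g)$. Since $U^2/\delta=L/2$, we obtain
$$|w|\le Cg,\quad\|\nabla w\|\le CU,\quad\|\nabla^2w\|\le\frac{CL}g,\quad\|\nabla s\|\le\frac{CU}g,\quad\|\nabla^2s\|\le\frac{CL}{g^2}.$$
These bounds, $\|x-x^*\|\le g$ and (14) give $\|\nabla^2f\|\le CL$.

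(c) Near $z=0$ we have $f=w^2/2$. At $z=0$, we have $w=g$ and, by (11), $\partial_zw=U(1-\omega)$. Finally, $\omega=1$ when $h\ge4r^2$. □

The Jacobian of this system would reveal the hidden coordinates. The next lemma replaces it, at a given point, by a matrix determined by $F$ and $\nabla f$ at that point. The merit function is not changed anywhere.

**Lemma 4.2.** *Suppose that $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, is continuously differentiable, $\det F'>0$, and the singular values of $F'$ lie in $[2,U]$. Let $F(\bar x)\ne0$, and put*
$$e:=F(\bar x)/\|F(\bar x)\|,\qquad p:=\nabla f(\bar x)/\|F(\bar x)\| .$$
*Let $Q\in SO(n)$ satisfy $Qp=\|p\|e$. Then, for every sufficiently small ball centered at $\bar x$, there is a continuously differentiable $\tilde F$ such that*

(a) *$\tilde F=F$ at $\bar x$ and outside the ball, and $\|\tilde F\|=\|F\|$ everywhere;*

(b) *$\tilde F'(\bar x)=\|p\|Q$, and the singular values of $\tilde F'$ lie in $[1,2U]$.*

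*Proof.* We first join $F'(\bar x)$ to $\|p\|Q$ by a smooth path $A(t)$, $0\le t\le1$, of matrices with singular values in $[2,U]$ and $A(t)^\top e=p$.

Write $F'(\bar x)=P_0O_0$, where $P_0$ is symmetric positive definite and $O_0\in SO(n)$. Then $O_0p=P_0e$. The matrices
$$P_t:=\big((1-t)P_0^2+t\|p\|^2I\big)^{1/2}$$
have eigenvalues in $[2,U]$ and satisfy $\|P_te\|=\|p\|$. Hence $O_0$ extends to a smooth path of rotations with $O_tp=P_te$. The path $P_tO_t$ ends at $\|p\|O_1$. The rotations that map $p$ to $\|p\|e$ form a coset of the connected group $SO(n-1)$, so we can continue from $O_1$ to $Q$. Reparametrizing gives $A(t)$.

For a ball of radius $\varrho$, choose a smooth function $t(x)\in[0,1]$ supported in its interior, with $t=1$ near $\bar x$ and $\|x-\bar x\|\,\|\nabla t(x)\|\le\varrho$. A slowly varying function of $\log\|x-\bar x\|$ has these properties. In the ball, put
$$\hat F(x):=F(x)+\big(A(t(x))-A(0)\big)(x-\bar x),\qquad\lambda:=\|F\|/\|\hat F\|,\qquad\tilde F:=\lambda\hat F .$$
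As $\varrho\to0$, we have $\hat F=F(\bar x)+o(1)$ and $\hat F'=A(t(x))+o(1)$ uniformly in the ball. Since $A(t)^\top e=p$, the gradients of both $\|F\|$ and $\|\hat F\|$ equal $p+o(1)$. Therefore $\lambda=1+o(1)$, $\nabla\lambda=o(1)$ and $\tilde F'=A(t(x))+o(1)$. At $\bar x$, we have exactly $\lambda=1$, $\nabla\lambda=0$ and $\hat F'=A(1)$. This proves (a) and (b). □

We can now prove the lower bound in (2).

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Suppose that $K,\kappa\ge C$ and $0<\epsilon\le1/8$. Then there is an integer $N$ with*
$$c\,\kappa^{1-C/K^2}\log\epsilon^{-1}\le N\le C\kappa\log\epsilon^{-1}$$
*such that, for every deterministic method started at $x^0=0$, some continuously differentiable $F:\mathbb R^{2N+1}\to\mathbb R^{2N+1}$ satisfies Assumption 2.1 and has $\|F(x)\|>\epsilon\|F(0)\|$ at each of the first $N$ evaluated points.*

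*Proof.* For a large absolute constant $C_1$, set
$$\Delta:=\kappa/C_1,\qquad R:=\min\big\{K/C_1,\ 2\sqrt{\log_2\Delta}\big\},\qquad S:=\lfloor\log_8\epsilon^{-1}\rfloor .$$
Theorem 3.1 applies when $K$ and $\kappa$ are large enough. Since
$$\Delta^{-48/R^2}\ge2^{-12}\kappa^{-48C_1^2/K^2},$$
its dimension $N$ satisfies the stated bounds.

Apply Lemma 4.1 to $h$ with $U=CR$, $L=C^2\Delta$ and $4r^2=64^{-S}h(0)$. Multiplying the resulting mapping by an absolute constant, we obtain a mapping $F_0$ whose Jacobians have singular values at least $2$. Put
$$F_1(x,z,y):=(F_0(x,z),2y),\qquad y\in\mathbb R^N .$$
If $C_1$ is large enough, the singular values of $F_1'$ lie in $[2,K/2]$, and the merit function $f_1$ has a $\kappa$-Lipschitz gradient. For $x\in E_{t-1}$ and $y\in E_t$ with $1\le t\le N$, property (8), Lemma 4.1 (c) and $64^{-S}\ge\epsilon^2$ give
$$f_1(x,0,y)>\epsilon^2f_1(0),\qquad\nabla f_1(x,0,y)\in E_t\times\{0\}\times E_t. \tag{15}$$

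While running the method, we construct an orthogonal matrix $O=(u^1,\dots,u^{N+1},v^1,\dots,v^N)$ and the mapping $F_2:=F_1\circ O^\top$. When the method selects its $t$-th point $x^{t-1}$, where $t\le N$, choose a unit vector $v^t$ orthogonal to all columns already chosen and such that
$$x^{t-1}\in\operatorname{span}\{u^1,\dots,u^{t-1},v^1,\dots,v^t\}.$$
Then choose a further orthonormal column $u^t$. By (15), the vectors $F_2(x^{t-1})\neq0$ and $\nabla f_2(x^{t-1})$ do not depend on the columns chosen later. They determine $e$ and $p$ in Lemma 4.2. We choose a rotation $Q$ as in that lemma, and answer with $F_2(x^{t-1})$ and $\|p\|Q$. A repeated point receives its previous answer.

After $N$ evaluations, complete $O$ by $u^{N+1}$, choosing its sign so that $\det F_2'>0$. Apply Lemma 4.2 to $F_2$ in disjoint balls around the distinct evaluated points. The resulting $F$ satisfies Assumption 2.1, has merit function $f_2$, and agrees with every answer. The method therefore evaluates the same points on $F$, and (15) gives the conclusion. □

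**Remark 4.1.** By Hadamard's theorem [17], a continuously differentiable mapping of $\mathbb R^n$ into itself with uniformly bounded inverse Jacobians is a diffeomorphism. Our systems therefore have a unique solution and compact level sets, as required in [2]. Since $\partial F$ is a singleton, the lower bound does not depend on how a generalized Jacobian is selected.

The same systems show that the stationarity bound of [2] cannot be improved by a deterministic method, even when the Jacobians are only logarithmically ill conditioned.

**Corollary 4.1.** *Suppose that $L,f_0,\epsilon>0$ and $Lf_0\epsilon^{-2}\ge C$. For every deterministic method started at $0$, there is a $C^1$ diffeomorphism $F$, in some dimension, with the following properties.*

(a) *$f(0)=f_0$, $\nabla f$ is $L$-Lipschitz, and $\|F'\|^2\le L$.*

(b) *All singular values of all Jacobians are within a factor $\sqrt{\log(Lf_0\epsilon^{-2})}$ of each other.*

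(c) *The method needs at least $cLf_0\epsilon^{-2}$ evaluations to reach $\|\nabla f\|\le\epsilon$.*

*Proof.* Use Theorem 4.1 with $\kappa=Lf_0/(32\epsilon^2)$, $K=\sqrt{\log\kappa}$ and relative accuracy $1/8$. Replace $F(x)$ by $aF(bx)$, where $a=\sqrt{2f_0}/\|F(0)\|$ and $a^2b^2=L/\kappa$. The value $\|F(0)\|$ does not depend on the method, so this scaling can be fixed in advance. Properties (a) and (b) follow. At the first $N\ge c\kappa$ points,
$$\|\nabla f\|^2\ge\frac L\kappa\,\|F\|^2>\frac L\kappa\cdot\frac{2f_0}{64}=\epsilon^2. \qquad\square$$

## 5 An improved bound for well-conditioned systems

In this section we suppose that Assumption 2.1 holds with known $K,\kappa\ge1$, and we write $g:=\|F\|$. The method tries to extrapolate its recent displacement. A successful trial saves evaluations. After an unsuccessful trial, the Lipschitz continuity of $g$ forces the subsequent steps to turn, which shortens their total displacement.

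Fix a reference level $r>0$.

**Definition 5.1.** *A $(Q,\ell,d)$-procedure receives an evaluated point $x$ and a level $a\ge g(x)$ with $a-d\ge r/2$. Using at most $Q$ evaluations, it returns an evaluated point $y$ with $\|y-x\|\le\ell$ and $g(y)\le a-d$.*

In successive calls, each call receives the point and the level $a-d$ reached by the previous one.

**Lemma 5.1.** *Let $\ell=r/(2\kappa)$. Then there is a $(1,\ell,\ell/2)$-procedure.*

*Proof.* If $g(x)\le r/2$, return $x$. Otherwise, return $y=x-\ell\nabla f(x)/\|\nabla f(x)\|$. Since $\|\nabla f(x)\|\ge g(x)\ge\kappa\ell$,
$$g(y)^2\le g(x)^2-2\ell g(x)+\kappa\ell^2\le g(x)^2-\ell g(x)\le\big(g(x)-\ell/2\big)^2. \qquad\square$$

The next lemma saves a fixed fraction of the evaluations while increasing $\ell/d$ only slightly.

**Lemma 5.2.** *Suppose that $P$ is a $(Q,\ell,d)$-procedure with $Q\ge1$ and $\ell\le4d$, and let $0<\tau\le1$. Then there is a $(\frac78sQ,\ \sqrt{1+\tau}\,s\ell,\ sd)$-procedure, where $s$ is an integer depending only on $K$ and $\tau$, and $8\le s\le\exp(C_2K^2/\tau)$ for an absolute constant $C_2$.*

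*Proof.* Put
$$\Gamma:=2^{19}K^2,\qquad\Delta_j:=\Big(\frac14+\frac j\Gamma\Big)^{-1},\qquad s_j:=8^{j+1},\qquad k_j:=\lfloor s_j\Delta_j/4\rfloor .$$
Since $s_j\Delta_j\ge4$, the number $\eta_j:=k_j/s_j$ satisfies $\Delta_j/8\le\eta_j\le\Delta_j/4\le1$. We define procedures $P_j$ that lower the level by $s_jd$. The procedure $P_0$ consists of eight calls of $P$.

**Procedure $P_{j+1}$**, with input $(x,a)$

**Step 1:** Run $P_j$ to obtain $y^1$. Evaluate the trial point $z:=x+7(y^1-x)$.

**Step 2:** If $g(z)\le a-(7s_j-k_j)d$, call $P$ successively $s_j+k_j$ times, starting from $z$ and this level. Return the last point.

**Step 3:** Otherwise, run $P_j$ seven more times, starting from $y^1$, to obtain $y^2,\dots,y^8$. Return $y^8$.

For a run of $P_j$, write its displacement as $s_j\ell u$ and its number of calls of $P$ as $s_j\mu$. We prove by induction that
$$\|u\|^2+8\big(\mu-\tfrac12\big)_+\le1+\Delta_j. \tag{16}$$
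For $j=0$, this holds because $\|u\|\le1$, $\mu=1$ and $\Delta_0=4$. Consider a run of $P_{j+1}$, and let $(u^i,\mu_i)$ describe its successive runs of $P_j$.

Suppose that it ends in Step 2. By (16), $\mu_1\le9/8$. Hence $\mu=(\mu_1+1+\eta_j)/8<1/2$, and
$$\|u\|^2\le\frac{7\|u^1\|^2+(1+\eta_j)^2}8\le1+\frac{7\Delta_j+3\eta_j}8\le1+\Delta_j-\frac{\Delta_j}{32}.$$

Suppose that it ends in Step 3. Then $g(z)-g(y^7)>k_jd$, so $\|z-y^7\|\ge k_jd/K$. Since $\ell\le4d$,
$$\|u^2+\dots+u^7-6u^1\|\ge\eta_j/(4K).$$
The coefficients on the left sum to zero, and their squares sum to $42$. With $u=\frac18\sum u^i$, the Cauchy-Schwarz inequality gives
$$\frac18\sum_{i=1}^8\|u^i\|^2-\|u\|^2=\frac18\sum_{i=1}^8\|u^i-u\|^2\ge\frac{\eta_j^2}{8\cdot42\cdot16K^2}\ge\frac{\Delta_j^2}\Gamma .$$
Also $\mu=\frac18\sum\mu_i$, and the second term of (16) is convex in $\mu$.

In both cases, the left-hand side of (16) is at most $1+\Delta_j-\Delta_j^2/\Gamma\le1+\Delta_{j+1}$. This completes the induction.

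Take $j=\lceil\Gamma/\tau\rceil$ and $s=s_j$. Then $\Delta_j\le\tau$, and (16) gives $\|u\|\le\sqrt{1+\tau}$ and $\mu\le3/4$.

It remains to count the trial points. A run with $k$ calls of $P$ has at most $k/8-1$ of them. This is true for $P_0$. It is preserved by Step 3, which joins eight runs and adds one trial point, and by Step 2, which adds one trial point and at least eight calls. The total number of evaluations is thus at most $\frac34s(Q+\frac18)\le\frac78sQ$. □

Repeated use of this lemma gives the upper bound in (2).

**Theorem 5.1.** *Suppose that $K,\kappa\ge1$ and $0<\epsilon\le1/2$. Then*
$$\mathcal N(K,\kappa,\epsilon)\le C\kappa\exp\big(-c\sqrt{\log\kappa}/K\big)\log\epsilon^{-1}.$$

*Proof.* Let $\nu:=\lfloor\sqrt{(\log\kappa)/C_2}\,/K\rfloor$. Starting from Lemma 5.1, apply Lemma 5.2 exactly $\nu$ times with $\tau=1/\nu$. If $\nu=0$, keep the initial procedure and read $s^\nu$ as $1$. All applications are admissible, because $\ell/d$ never exceeds $2\sqrt e<4$.

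The final procedure uses at most $(7s/8)^\nu$ evaluations and lowers the level by $d=s^\nu r/(4\kappa)$. Since $s^\nu\le\exp(C_2K^2\nu^2)\le\kappa$, we have $d\le r/4$.

From a point with $g\le r$, make $\lfloor r/(2d)\rfloor$ successive calls, starting at level $r$. The final level lies in $[r/2,3r/4]$, and the cost is at most $2\kappa(7/8)^\nu$. Starting with $r=g(x^0)$ and repeatedly replacing $r$ by $3r/4$, we obtain
$$\mathcal N(K,\kappa,\epsilon)\le1+2\kappa(7/8)^\nu\lceil\log_{4/3}\epsilon^{-1}\rceil .$$
Since $\kappa(7/8)^\nu\ge1$, the theorem follows. □

Together, the two bounds determine the threshold.

**Corollary 5.1.** *Suppose that $K_i,\kappa_i\ge C$ and $0<\epsilon_i\le1/8$ for all $i$. Then*
$$\frac{\mathcal N(K_i,\kappa_i,\epsilon_i)}{\kappa_i\log\epsilon_i^{-1}}\to0\qquad\text{if and only if}\qquad\frac{K_i^2}{\log\kappa_i}\to0 .$$

*Proof.* Theorems 4.1 and 5.1 give (2). Each of the two bounds in (2) tends to zero exactly when $(\log\kappa_i)/K_i^2\to\infty$. □

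## 6 Concluding remarks

We have determined when the order $\kappa\log\epsilon^{-1}$ can be improved by a deterministic method for regular nonsmooth equations. It is optimal already for $K$ of order $\sqrt{\log\kappa}$, and it is not optimal for $K=o(\sqrt{\log\kappa})$.

Below this threshold our two bounds do not match. With $t=(\log\kappa)/K^2$, the best possible saving lies between $e^{c\sqrt t}$ and $e^{Ct}$, up to constant factors, and its exact order remains open. The constants in Section 5 are large, so that method serves to locate the threshold and is not proposed for computation.

The lower bound uses a dimension proportional to the number of evaluations. It also depends on the method being deterministic, since Lemma 4.2 changes the Jacobian near points selected by that method. This change preserves the Lipschitz constant of $\nabla f$ but gives no bound on a Lipschitz constant of $F'$. It would be interesting to find the corresponding thresholds for randomized methods, for systems with a Lipschitz Jacobian, and for the Fischer-Burmeister equations of uniform P-functions.

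## References

[1] Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York (2003)

[2] Ueda, K., Yamashita, N.: Global complexity bound analysis of the Levenberg-Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem, Journal of Optimization Theory and Applications, 152, 450–467 (2012)

[3] Cartis, C., Gould, N. I. M., Toint, P. L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM Journal on Optimization, 20, 2833–2852 (2010)

[4] Carmon, Y., Duchi, J. C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I, Mathematical Programming, 184, 71–120 (2020)

[5] Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak-Łojasiewicz functions, Conference on Learning Theory (2023), arXiv:2212.13551

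[6] Yudin, N., Gasnikov, A.: Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355 (2026)

[7] Guille-Escuret, C., Girotti, M., Goujaud, B., Mitliagkas, I.: A study of condition numbers for first-order optimization, International Conference on Artificial Intelligence and Statistics (2021)

[8] Hermant, J.: Acceleration for Polyak-Łojasiewicz functions with a gradient aiming condition, arXiv:2602.10022 (2026)

[9] Nemirovsky, A. S., Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization, Wiley, New York (1983)

[10] Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization, Journal of Complexity, 31, 1–14 (2015)

[11] Jordan, M. I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization, Conference on Learning Theory (2023)

[12] Boumal, N., Criscitiello, C., Rebjock, Q.: Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972 (2026)

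[13] Klee, V. L.: Some topological properties of convex sets, Transactions of the American Mathematical Society, 78, 30–45 (1955)

[14] Bates, S., Johnson, W. B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Affine approximation of Lipschitz functions and nonlinear quotients, Geometric and Functional Analysis, 9, 1092–1127 (1999)

[15] Clarke, F. H.: Optimization and Nonsmooth Analysis, Wiley, New York (1983)

[16] Rockafellar, R. T., Wets, R. J.-B.: Variational Analysis, Springer, Berlin (1998)

[17] Ortega, J. M., Rheinboldt, W. C.: Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York (1970)
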